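# On the Dominance of Uncensored Observations: Exact Density Risks under Heavy Right-Tail Censoring

Claude

*Autonomous unpublished manuscript*

**Abstract**—A lifetime density on $[0,1]$ is estimated from right-censored data under the mean integrated squared error. It belongs to a local Sobolev class of order $\alpha>1/2$ around a positive continuous density, and an oracle knows the class and the censoring distribution. Efromovich showed that if the censoring variable exceeds 1 with positive probability, then uncensored observations alone are asymptotically efficient and censored observations alone give a slower rate. We remove that condition. We assume instead that the censoring density is positive and continuous on $[0,1)$, and that the proportion of censored observations near the right endpoint has a limit. For limits below one, uncensored observations are efficient if and only if the limit is at most $1/2$, and censored observations are ill-posed if and only if it is at most $3/4$. If the limit is one, then under a side condition on the tail each subsample is efficient by itself. For positive limits we find the exact asymptotics of the minimax risks for both subsamples and for the whole sample. Past the thresholds, Pinsker's constant is replaced by the value of a limit problem on the half-line.

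## 1. INTRODUCTION

Let a lifetime $T$ with density $f^T$ on $[0,1]$ be right-censored by an independent variable $C$ with density $f^C$. The data are $n$ independent copies of $(V,\Delta):=(\min(T,C),I(T\le C))$. In terms of the survival functions $S^T$ and $S^C$,

$$f^{V,\Delta}(t,1)=f^T(t)S^C(t),\qquad f^{V,\Delta}(t,0)=f^C(t)S^T(t).\tag{1}$$

An oracle who knows $f^C$ can estimate $f^T$ from the uncensored subsample, from the censored one, or from both. Efromovich [6, Theorem 1] compared these options under the mean integrated squared error (MISE), assuming that $f^C$ is positive and continuous on $[0,1]$ and that $S^C(1)>0$. For smoothness $\alpha$, the uncensored subsample then attains the rate $n^{-2\alpha/(2\alpha+1)}$ and the sharp constant of the whole sample. The censored subsample attains only the rate $n^{-2\alpha/(2\alpha+3)}$.

Those assumptions force almost all of the largest observations to be uncensored. In the simulations of [6] with a heavily censored right tail, censored observations were much more useful than the theorem suggests. We show that such an effect can persist asymptotically, and we find where it begins. The deciding quantity is the limiting odds of censoring,

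$$\gamma:=\lim_{t\uparrow1}\frac{\mathbb P(\Delta=0\mid V=t)}{\mathbb P(\Delta=1\mid V=t)}\in[0,\infty].\tag{2}$$

The setting of [6] has $\gamma=0$. Under the assumptions listed in the abstract, aggregation of the two subsamples strictly lowers the leading constant for every $1<\gamma<\infty$. For $3<\gamma<\infty$, the censored subsample alone already has the optimal rate.

Section 2 contains a literature review, the results, and examples. Section 3 contains the proofs, and Section 4 concludes.

## 2. DENSITY ESTIMATION

### 2.1. Literature Review

Sharp constants over ellipsoids originate with Pinsker [19]. For right-censored data the constant was found by Efromovich [4], and Belitser [2] treated pointwise estimation of analytic densities. Sharp results for the related ill-posed problem of current status data are in [5]. The closest work is [6], from which we take the oracle approach, the function class, and the comparison of subsamples.

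The threshold $\gamma=1$ is familiar elsewhere. It is the borderline for the condition $\int f^T/S^C<\infty$, used by Gill [9] and Ying [20] for the product-limit estimator on the whole line. The limiting proportion of censored observations is also a basic parameter for censored extremes [7], where the value $1/2$ separates weak from strong censoring [17].

A vanishing $S^C$ resembles a degenerate regression design, studied by Gaïffas [8]. For a design density with a zero of order $\gamma\ge1$, Antoniadis, Pensky and Sapatinas [1] obtained the lower rate $n^{-2\alpha/(2\alpha+\gamma)}$ and attained it up to logarithms. Pensky [18] considered inverse problems with such singularities. The exponents below are therefore expected, and separate treatment of a neighborhood of the zero already appears in [1]. Those papers give rates for a single source of data. Our contribution is the exact constants and their comparison, which rates alone cannot provide.

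Several tools are borrowed. For the Pinsker-type bounds we use localized priors [4, 12] and the van Trees inequality [3, 10]. For the remaining bounds we use limit experiments [16], comparison of linear normal experiments [13], and the idea of optimal recovery [11].

### 2.2. Asymptotic Theory and Methodology

Let $\varphi_j(t):=2^{1/2}\cos(\pi jt)$, and let $\|\cdot\|$ denote the $L_2$-norm. Let $\mathbb H$ be the space of functions $g=\sum_{j\ge1}\theta_j\varphi_j$ with

$$N(g):=\sum_{j\ge1}[1+(\pi j)^{2\alpha}]\theta_j^2<\infty.$$

Fix $Q>0$ and an anchor density $f_0$, and put $s_n:=3+\lceil\ln\ln(n+3)\rceil$. The class of [6] is

$$\mathcal F_n:=\{f_0+g:\ g\in\mathbb H,\ N(g)\le Q,\ \|g\|_\infty\le \min f_0/s_n\}.\tag{3}$$

**Assumption 1.** *The variables $T$ and $C$ are independent. The anchor $f_0$ is supported, positive and continuous on $[0,1]$. The density $f^C$ is positive and continuous on $[0,1)$.*

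**Assumption 2.** *The limit (2), computed for $f^T=f_0$, exists.*

The uncensored data, the censored data, and all data are samples of size $n$ from

$$O_u:=(\Delta V,\Delta),\qquad O_c:=((1-\Delta)V,\Delta),\qquad O_a:=(V,\Delta).$$

For $e\in\{u,c,a\}$ define

$$R_e(n):=\inf_{\tilde f}\sup_{f\in\mathcal F_n}\mathbb E_f\|\tilde f-f\|^2,\tag{4}$$

where $\tilde f$ may use the sample from $O_e$, the density $f^C$, and the class $\mathcal F_n$. Throughout, $q:=1$ for $e\in\{u,a\}$ and $q:=3$ for $e=c$.

It is convenient to measure time from the endpoint by $x=1-t$. Write $\bar w(x):=\int_0^xw$ for any function $w$. Put $p(x):=f_0(1-x)$, $G(x):=S^C(1-x)$, and

$$\sigma_1^2:=p/G,\qquad \sigma_3^2:=\bar p/G',\qquad d_q(x):=\int_x^1\sigma_q^2,\tag{5}$$

$$P_q:=q^{-1}[(2\alpha+q)Q]^{q/(2\alpha+q)}\Big[\frac{\alpha}{\pi(\alpha+q)}\Big]^{2\alpha/(2\alpha+q)}.\tag{6}$$

For large $n$, define $\delta_n$ and $h_n$ as the unique solutions in $(0,1)$ of

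$$n\delta_n^{2\alpha+q}=d_q(\delta_n),\qquad nQh_n^{2\alpha}G(h_n)=f_0(1).\tag{7}$$

Both sequences tend to zero.

Next we introduce the limit problem. Let $\mathcal D$ consist of the even functions $v\in C_c^\infty(\mathbb R)$ with zero integral. Their norms are taken over $(0,\infty)$, and

$$|v|_\alpha^2:=\frac2\pi\int_0^\infty\omega^{2\alpha}\Big[\int_0^\infty v(y)\cos(\omega y)dy\Big]^2d\omega.\tag{8}$$

Put $\mathcal V:=\{v\in\mathcal D:|v|_\alpha\le1\}$. For independent Brownian motions $W_1,W_2$ and $y>0$, let

$$dY_u=y^{\gamma/2}v(y)dy+dW_1,\qquad dY_c=\gamma^{1/2}y^{\gamma/2-1}\bar v(y)dy+dW_2,\tag{9}$$

and $Y_a:=(Y_u,Y_c)$. Define

$$K_e:=\inf_{\hat v}\sup_{v\in\mathcal V}\mathbb E\|\hat v(Y_e)-v\|^2,\qquad K_\infty:=\sup\{\|v\|^2:v\in\mathcal V,\ \operatorname{supp}v\subset(-1,1)\}.\tag{10}$$

Each $K_e$ depends only on $(\alpha,\gamma)$, and $K_\infty$ depends only on $\alpha$. The sign $\sim$ means that the ratio tends to one.

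**Theorem 1.** *Let Assumption 1 hold and $e\in\{u,c,a\}$.*

*(i) If $\alpha>0$ and $d_q(0)<\infty$, then*
$$R_e(n)\sim P_q[d_q(0)/n]^{2\alpha/(2\alpha+q)}.$$

*In the remaining parts let Assumption 2 hold and $\alpha>1/2$.*

*(ii) If $\gamma=q$, then*
$$R_e(n)\sim P_q[d_q(\delta_n)/n]^{2\alpha/(2\alpha+q)}.$$

*(iii) If $q<\gamma<\infty$, then $0<K_e<\infty$ and*
$$R_e(n)\sim K_eQh_n^{2\alpha}.$$

*(iv) If $\gamma=\infty$ and $s_nh_n^{\alpha-1/2}\to0$, then $0<K_\infty<\infty$ and*
$$R_e(n)\sim K_\infty Qh_n^{2\alpha}.$$

Part (i) contains Theorem 1 of [6]. Indeed, $P_1,P_3$ are the constants $P_u,P_c$ of that paper, and its coefficients $d_u,d_c$ equal $d_1(0),d_3(0)$ up to factors $1+O(1/s_n)$. The substantial extension is in parts (ii)–(iv).

The inequality $\gamma<q$ implies $d_q(0)<\infty$, except possibly when $e=c$ and $\gamma=0$. The side condition in (iv) keeps the sup-norm restriction in (3) from becoming active.

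**Theorem 2.** *Let Assumptions 1 and 2 hold and $\alpha>1/2$. If $\gamma=\infty$, suppose also that $s_nh_n^{\alpha-1/2}\to0$. Then the following limits exist and have the stated values.*

| Odds $\gamma$ | Limiting censored proportion | $\lim R_a(n)/R_u(n)$ | $\lim R_a(n)/R_c(n)$ |
|---|---|---|---|
| $[0,1]$ | $[0,1/2]$ | $1$ | $0$ |
| $(1,3]$ | $(1/2,3/4]$ | $K_a/K_u\in(0,1)$ | $0$ |
| $(3,\infty)$ | $(3/4,1)$ | $K_a/K_u\in(0,1)$ | $K_a/K_c\in(0,1)$ |
| $\infty$ | $1$ | $1$ | $1$ |

*Moreover, for $1<\gamma<\infty$,*

$$\Big(\frac{\gamma-1}{\gamma+1}\Big)^{4\alpha/(2\alpha+\gamma)}\le \frac{K_a}{K_u}<1.\tag{11}$$

The reason for the transition is as follows. Consider an oscillation of wavelength $b$ at distance $x$ from the endpoint. For $0<\gamma<\infty$, the ratio of censored to uncensored information about it is of order $(b/x)^2$. If $\gamma\le1$, almost all of the risk comes from $x\gg b$. If $\gamma>1$, it comes from a layer where $x$ and $b$ are both of order $h_n$, and there the two subsamples are comparable.

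The bounds in (i) and (ii) are attained by a Pinsker filter, with polynomial extrapolation near the endpoint in (ii). The estimator in (iii) applies a nearly minimax Gaussian rule to finitely many score statistics.

### 2.3. Examples

Take $S^C=S_0^\gamma$, where $S_0$ is the anchor survival function. At the anchor this is the Koziol–Green model [15], and the overall rate of censoring is $\gamma/(1+\gamma)$. Thus aggregation improves the leading term exactly when more than 50% of the data are censored. Censored observations have the optimal rate exactly when more than 75% are censored. Explicitly, for $e\in\{u,a\}$,

$$R_e(n)\sim\begin{cases}P_1[(1-\gamma)n]^{-2\alpha/(2\alpha+1)},&0<\gamma<1,\\ P_1[(2\alpha+1)n/\ln n]^{-2\alpha/(2\alpha+1)},&\gamma=1,\\ K_eQ\,[nQf_0(1)^{\gamma-1}]^{-2\alpha/(2\alpha+\gamma)},&\gamma>1.\end{cases}$$

For $S^C(t)=\exp\{-t/(1-t)\}$ we have $\gamma=\infty$ and $h_n\sim1/\ln n$. All three risks are then equivalent to $K_\infty Q(\ln n)^{-2\alpha}$.

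## 3. PROOFS

We first collect facts about the likelihood and about local polynomial fits. Parts (i) and (ii) of Theorem 1 then follow from a blockwise version of Pinsker's argument. For parts (iii) and (iv) we rescale the endpoint layer and reduce the problem to a bounded number of statistics.

Below, $B$ denotes constants that do not depend on $n$ or on the estimated function. Put $X:=1-V$ and regard $g=f-f_0$ as a function of $x=1-t$. This does not change $N(g)$, and $\bar g(0)=\bar g(1)=0$. By (1), the density of $(X,\Delta)$ is $(p+g)G$ for $\Delta=1$ and $(\bar p+\bar g)G'$ for $\Delta=0$. The subscript 0 refers to $g=0$.

The likelihood ratio of $O_e$ is $1+\ell_g$, where $\ell_g:=\mathbb E_0\{(g/p)(1-T)\mid O_e\}$. It is linear in $g$, and $|\ell_g|\le\|g\|_\infty/\min p$. Set $I_e(g):=\mathbb E_0\ell_g^2$, so that $I_e(g)\le\|g\|^2/\min p$. We use the same letter for a quadratic form and its bilinear form. With $I^{(1)}(g):=\int g^2/\sigma_1^2$ and $I^{(3)}(g):=\int\bar g^2/\sigma_3^2$,

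$$I_a=I^{(1)}+I^{(3)},\qquad I_u=I^{(1)}+\frac{(\int gG)^2}{\mathbb P_0(\Delta=0)},\qquad I_c=I^{(3)}+\frac{(\int\bar gG')^2}{\mathbb P_0(\Delta=1)}.\tag{12}$$

If $\bar g$ is supported on an interval whose length tends to zero, the two fractions are $o(I^{(1)})$ and $o(I^{(3)})$, uniformly, by the Cauchy–Schwarz inequality.

For bounded $\phi$, the statistics

$$U(\phi):=\frac1n\sum_{l=1}^n\frac{\Delta_l\phi(X_l)}{G(X_l)}-\int\phi p,\qquad Z(\phi):=\frac1n\sum_{l=1}^n\frac{(1-\Delta_l)\phi(X_l)}{G'(X_l)}-\int\phi\bar p\tag{13}$$

are unbiased for $\int\phi g$ and $\int\phi\bar g$. On $\mathcal F_n$ their variances are at most $(1+s_n^{-1})n^{-1}\int\phi^2\sigma_q^2$, with $q=1$ and $q=3$ respectively.

Under Assumption 2, the function $\gamma(x):=xG'(x)/G(x)$ is positive and continuous on $(0,1]$ and tends to $\gamma$ at zero. We have

$$\frac{G(xy)}{G(x)}=\exp\int_1^y\frac{\gamma(xs)}sds,\qquad \sigma_3^2(x)=\frac{x\bar p(x)}{\gamma(x)G(x)}.\tag{14}$$

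For finite $\gamma$, the first ratio tends to $y^\gamma$ locally uniformly as $x\to0$, and $G(x)=x^{\gamma+o(1)}$. For $\gamma=\infty$, it tends to 0 if $y<1$ and to $\infty$ if $y>1$. Also, for $0<\gamma'<\gamma$,

$$G(xy)\ge B^{-1}y^{\gamma'}G(x)\quad(1\le y\le1/x),\qquad \sigma_q^2(x)\le Bx^{q-1}/G(x).\tag{15}$$

Whenever $\gamma>q$, we fix $\gamma'\in(q,\gamma)$.

Fix an integer $m>\alpha$. For $0<\rho<1$, divide $[0,1]$ into cells $E_i=[(i-1)\rho,i\rho)$, merging an incomplete last cell with its neighbor.

**Lemma 1.** *Let Assumptions 1 and 2 hold with $\gamma>0$. There are polynomials $L_ig$ on $E_i$, of degree below $m$, and unbiased estimators $\hat L_i$ of them based on $O_e$, such that*

$$\sum_i\|g-L_ig\|_{E_i}^2\le B\rho^{2\alpha}N(g),\qquad g\in\mathbb H,\tag{16}$$

$$\mathbb E\|\hat L_i-L_ig\|_{E_i}^2\le \frac{Bi^{q-1}}{nG(i\rho/3)}\quad\text{on }\mathcal F_n.\tag{17}$$

*If $\gamma>q$, then for all $g\in\mathbb H$,*

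$$\|g\|^2\le B[\rho^{2\alpha}N(g)+I_e(g)/G(\rho/3)].\tag{18}$$

*The constants do not depend on $\rho$ or $i$.*

**Proof of Lemma 1.** Take a nonzero smooth weight $\beta\ge0$ supported in $(1/3,2/3)$, and transport it to $E_i$. Let $L_ig$ be the weighted least squares polynomial. Then

$$L_ig=\sum_{j=1}^m\Big(\int g\phi_{ij}\Big)\pi_{ij},\qquad \|\pi_{ij}\|_{E_i}+\|\phi_{ij}\|+\rho\|\phi_{ij}'\|\le B,$$

where the $\pi_{ij}$ are polynomials and the smooth functions $\phi_{ij}$ are supported in $E_i\cap[i\rho/3,2i\rho]$. The operators $L_i$ are uniformly bounded on $L_2(E_i)$ and reproduce polynomials of degree below $m$.

Split the cosine series of $g$ at frequency $\pi j=1/\rho$ into a low part $g_1$ and a high part $g_2$. By Taylor's formula, the left side of (16) is at most $B(\rho^{2m}\|g_1^{(m)}\|^2+\|g_2\|^2)\le B\rho^{2\alpha}N(g)$.

Estimate $\int g\phi_{ij}=-\int\bar g\phi_{ij}'$ by $U(\phi_{ij})$ if $q=1$ and by $-Z(\phi_{ij}')$ if $q=3$. Then (15) gives (17).

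By the Cauchy–Schwarz inequality, $\|L_ig\|_{E_i}^2$ is at most $Bi^{q-1}/G(i\rho/3)$ times the part of the integral $I^{(q)}(g)$ over $E_i$. If $\gamma>q$, this factor is at most $B/G(\rho/3)$ by (15). Summation and (16) give (18). ∎

**Proof of Theorem 1, parts (i) and (ii).** For $D=D_n>0$, to be specified, define $\Omega$ by

$$\frac{D\Omega^{2\alpha+q}}{\pi n}\int_0^1s^{\alpha+q-1}(1-s^\alpha)ds=Q.\tag{19}$$

Direct integration shows that $r_n:=P_q(D/n)^{2\alpha/(2\alpha+q)}$ is a constant multiple of $\Omega^{-2\alpha}$, and that

$$r_n=\frac{D\Omega^q}{\pi n}\int_0^1s^{q-1}(1-s^\alpha)ds=Q\Omega^{-2\alpha}+\frac{D\Omega^q}{\pi n}\int_0^1s^{q-1}(1-s^\alpha)^2ds.\tag{20}$$

If $\gamma=q$, then (14) gives $\sigma_q^2(xy)/\sigma_q^2(x)\to1/y$ locally uniformly. Hence $d_q(x)-d_q(Lx)\sim x\sigma_q^2(x)\ln L$ for every $L>1$. Since $L$ is arbitrary,

$$x\sigma_q^2(x)=o(d_q(x)),\qquad d_q(Lx)\sim d_q(x),\qquad x\to0.\tag{21}$$

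In this case $\delta_n=n^{-1/(2\alpha+q)+o(1)}$, and $\Omega\delta_n$ is constant when $D=d_q(\delta_n)$.

*Upper bound.* In (i), put $D=d_q(0)$ and $\rho=0$. In (ii), put $D=d_q(\delta_n)$ and $\rho=\varepsilon\delta_n$ with $\varepsilon\in(0,1)$. For $\psi_j(x):=2^{1/2}\sin(\pi jx)$ we have $\theta_j=\int g\varphi_j=\pi j\int\bar g\psi_j$. For $q=1$ and $q=3$ respectively, set

$$\hat\theta_j:=U(\varphi_j1_{(\rho,1]})+\int_0^\rho\hat L_1\varphi_j,\qquad \hat\theta_j:=\pi j\Big[Z(\psi_j1_{(\rho,1]})+\int_0^\rho\overline{\hat L_1}\,\psi_j\Big].$$

The estimator is $\hat g:=\sum_j[1-(\pi j/\Omega)^\alpha]_+\hat\theta_j\varphi_j$.

Let $g^\circ$ be obtained from $\hat g$ by replacing $\hat L_1$ with $g$. In (i) the two coincide. In (ii), Bessel's inequality and Lemma 1 give

$$\mathbb E\|\hat g-g^\circ\|^2\le B(\Omega\rho)^{q-1}\Big[\rho^{2\alpha}+\frac1{nG(\rho/3)}\Big]\le(B\varepsilon^{2\alpha}+o(1))r_n,$$

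with $B$ independent of $\varepsilon$. Here we used $1/G(\rho/3)\le B\rho^{1-q}\sigma_q^2(\rho)=o(\rho^{-q}D)$.

The squared bias of $g^\circ$ is at most $Q\Omega^{-2\alpha}$. With $c_j:=(\pi j)^{q-1}[1-(\pi j/\Omega)^\alpha]_+^2$, its integrated variance is at most

$$(1+s_n^{-1})n^{-1}\int_\rho^1\sum_jc_j[1\pm\cos(2\pi jx)]\,\sigma_q^2(x)dx.$$

Summation by parts gives $|\sum_jc_j\cos(2\pi jx)|\le B\min(\Omega^q,\Omega^{q-1}/\sin(\pi x))$. This is at most $B\Omega^q/L$ on $[L/\Omega,1-L/\Omega]$. For fixed $L$, the integral of $\sigma_q^2$ over the rest of $[\rho,1]$ is $o(D)$, by integrability in (i) and by (21) in (ii). So the variance is at most $(1+o(1))Dn^{-1}\sum_jc_j$. Now (20) and $\varepsilon\to0$ yield $R_e(n)\le(1+o(1))r_n$.

*Lower bound.* We treat two cases together.

- Case A: $D=d_q(\eta)$ for a fixed $\eta\in(0,1)$. Only Assumption 1 is used.
- Case B: $\gamma=q$, $\alpha>1/2$ and $D=d_q(\delta_n)$. By (21) we can choose $\eta=\eta_n\to0$ with $\eta/\delta_n\to\infty$ and $d_q(\eta)\sim D$.

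Fix a small $\varepsilon>0$ and $\beta\in C_c^\infty(0,1)$ with $0\le\beta\le1$ and $\int\beta\ge1-\varepsilon$. Put $w_i:=(\beta\psi_i)'/(\pi i)$. There is $i_0$ such that, for $i\ge i_0$,

$$\langle w_i,\varphi_i\rangle\ge1-2\varepsilon,\qquad \max\{\|w_i\|^2,\ (\pi i)^2\|\bar w_i\|^2,\ (\pi i)^{-2m}\|w_i^{(m)}\|^2\}\le1+\varepsilon.$$

Fix a large integer $A$, and put $b:=\pi A/\Omega$ and $\omega_i:=\pi i/b$. Consider the blocks $[kb,(k+1)b]\subset[\eta,1]$, and write $\nu_k:=\sigma_q^2(kb)$. Uniformly over these blocks,

$$\sigma_q^2(x)\sim\nu_k,\qquad b\nu_k=o(D),\qquad b\sum_k\nu_k\sim D,\qquad b^2\sigma_1^2(x)/\sigma_3^2(x)\to0.\tag{22}$$

In Case A this follows from continuity. In Case B it follows from (14), from $b/\eta\to0$, and from $x\sigma_q^2(x)\le Bd_q(x/2)\le BD$ for $x\ge\eta$.

Let $w_{ki}(x):=b^{-1/2}w_i(x/b-k)$ on the $k$th block and zero elsewhere. Define the orthonormal functions $\varphi_{ki}$ from $\varphi_i$ in the same way. For $w\in C_c^\infty(0,1)$ with zero integral, Hölder's inequality gives $N(w)\le\|w\|^2+\|w\|^{2-2\alpha/m}\|w^{(m)}\|^{2\alpha/m}$. Together with (12) and (22), this shows that for large $n$ and $i_0\le i<A$,

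$$N(w_{ki})\le(1+2\varepsilon)\omega_i^{2\alpha},\qquad I_e(w_{ki})\le(1+2\varepsilon)\frac{\omega_i^{1-q}}{\nu_k},\qquad N\Big(\sum a_{ki}w_{ki}\Big)\le B\Omega^{2\alpha}\sum a_{ki}^2.$$

Let $\zeta_{ki}$ be independent, with a common smooth compactly supported density having mean 0, variance 1, and Fisher information at most $1+\varepsilon$. A smooth truncation of the normal density provides one. Use the prior $g=\sum_k\sum_{i_0\le i<A}\tau_{ki}\zeta_{ki}w_{ki}$, where

$$\tau_{ki}^2:=(1-4\varepsilon)n^{-1}\nu_k\omega_i^{q-1}[(A/i)^\alpha-1]\le B\Omega^{-2\alpha}b\nu_k/D.$$

On its support, $\|g\|^2\le Br_n$. Also $\|g\|_\infty^2$ is $O(\Omega^{-2\alpha})$ in Case A and $O(\Omega^{1-2\alpha})$ in Case B. Hence the sup-norm restriction in (3) holds for large $n$.

By (19) and a Riemann sum in $i/A$, we have $\limsup\mathbb EN(g)<Q$ for large $A$. The matrix $M_n$ of $N(g)$, as a quadratic form in the $\zeta_{ki}$, has bounded trace and operator norm at most $B\max_kb\nu_k/D=o(1)$. Therefore $\operatorname{Var}N(g)\le B\operatorname{tr}M_n^2\to0$, and $\mathbb P(N(g)>Q)\to0$. Projecting any estimator onto a ball of squared radius $Br_n$ containing the support of the prior shows that the Bayes risk is at most $R_e(n)+o(r_n)$.

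We use the van Trees inequality [10] in the following form. Suppose a scalar parameter in a regular model has a smooth compactly supported prior with information $i_1$, and the sample information is at most $i_2$. Then the quadratic Bayes risk for an affine function with slope $\kappa$ is at least $\kappa^2/(i_1+i_2)$.

Apply this to $\langle g,\varphi_{ki}\rangle$ as a function of $\tau_{ki}\zeta_{ki}$, conditionally on the other coefficients. The sample information is at most $nI_e(w_{ki})/(1-s_n^{-1})$. By Bessel's inequality, the Bayes risk is at least

$$\frac{(1-2\varepsilon)^2(1-4\varepsilon)}{1+3\varepsilon}\sum_k\sum_{i_0\le i<A}\frac{\nu_k\omega_i^{q-1}}n[1-(i/A)^\alpha].$$

Let $n\to\infty$, then $A\to\infty$, then $\varepsilon\to0$. By (20) and (22), $\liminf R_e(n)/r_n\ge1$. Case B proves (ii). Case A, followed by $\eta\to0$, proves (i). ∎

We now prepare for the remaining parts. The information forms of (9) are

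$$J_u(v):=\int_0^\infty y^\gamma v^2,\qquad J_c(v):=\gamma\int_0^\infty y^{\gamma-2}\bar v^2,\qquad J_a:=J_u+J_c.$$

If $\gamma>1$ and $\bar v(y)=-\int_y^\infty v$, Hardy's inequality [14, Theorem 330] states that

$$J_c(v)\le4\gamma(\gamma-1)^{-2}J_u(v).\tag{23}$$

The construction of Lemma 1 also applies to (9), with cells covering $(0,\infty)$ and with Fourier and Wiener integrals in place of sums. It gives unbiased estimators $\hat L_i$, based on $Y_u$ for $q=1$ and on $Y_c$ for $q=3$. Their errors do not depend on $v$, and

$$\sum_i\|v-L_iv\|_{E_i}^2\le B\rho^{2\alpha}|v|_\alpha^2,\qquad \mathbb E\|\hat L_i-L_iv\|_{E_i}^2\le Bi^{q-1}(i\rho)^{-\gamma}.\tag{24}$$

From now on each polynomial is extended by zero outside its cell.

**Lemma 2.** *We have $0<K_\infty<\infty$. For $q<\gamma<\infty$ the following hold.*

*(a) $0<K_e<\infty$, and $K_e$ is the supremum of the Bayes risks of finitely supported priors on $\mathcal V$.*

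*(b) Let $z_1,\dots,z_d\in\mathcal D$ satisfy $J_e(\sum a_iz_i)\le|a|^2$ for all $a\in\mathbb R^d$. Then $Y_e$ with signal $\sum a_iz_i$ can be generated from a normal vector with mean $a$ and identity covariance, by a randomization not depending on $a$.*

**Proof of Lemma 2.** Clearly $K_\infty>0$. If $v$ is supported in $(-1,1)$ and $\rho=3$, then all $L_iv$ vanish, so (24) gives $K_\infty<\infty$. Taking $\rho=1$ gives $K_e<\infty$. The laws of $Y_e$ for different $v\in\mathcal D$ are equivalent, so a two-point prior gives $K_e>0$.

Let $K'$ exceed the supremum in (a). For $v\in\mathcal V$, consider the estimators in $L_2(\mathbb P_0;L_2(0,\infty))$ whose risk at $v$ is at most $K'$. This set is convex, and it is closed by Fatou's lemma. For $v=0$ it is also bounded, hence weakly compact. By the minimax theorem for finite parameter sets, any finitely many of these sets intersect. Therefore all of them intersect, and $K_e\le K'$. The reverse inequality is immediate.

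For (b), the observation is a white noise shifted by $Sa$, where $S$ is a linear contraction. If $Y$ is the normal vector and $W$ is an independent white noise, take $SY+(\mathrm{Id}-SS^*)^{1/2}W$. ∎

Now let $\gamma>q$, $\alpha>1/2$ and $h:=h_n$. Associate with $g\in\mathbb H$ a function $v$ on $[0,1/h]$, extended by zero, through

$$g(x)=Q^{1/2}h^{\alpha-1/2}v(x/h),\qquad \mathcal N_n(v):=N(g)/Q,\qquad \mathcal J_n(v):=nI_e(g).\tag{25}$$

Let $\mathbb H_n$ be the space of these $v$. Note that $\|g\|^2=Qh^{2\alpha}\|v\|^2$. Inequality (18) with $\rho=3rh$ becomes

$$\|v\|^2\le B\Big[r^{2\alpha}\mathcal N_n(v)+\frac{G(h)}{G(rh)}\mathcal J_n(v)\Big],\tag{26}$$

with $B$ independent of $r$.

**Lemma 3.** *(a) If $v\in\mathcal D$, then $v\in\mathbb H_n$ for large $n$ and $\mathcal N_n(v)\to|v|_\alpha^2$. If $\gamma<\infty$, also $\mathcal J_n(v)\to J_e(v)$.*

*(b) Let $v_n\in\mathbb H_n$ have bounded $\mathcal N_n(v_n)+\mathcal J_n(v_n)$. Then $\|v_n\|$ and $\|v_n\|_\infty$ are bounded. Suppose that, along a subsequence, $v_n\to v$ weakly in $L_2(0,\infty)$. Along that subsequence, $|v|_\alpha^2\le\liminf\mathcal N_n(v_n)$. In addition:*

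- *If $\gamma<\infty$, then $J_e(v)\le\liminf\mathcal J_n(v_n)$, and $v$ is a limit of elements of $\mathcal D$ in the norm $\|\cdot\|+|\cdot|_\alpha+J_e^{1/2}$.*
- *If $\gamma=\infty$, then $\|v\|^2\le K_\infty|v|_\alpha^2$.*

**Proof of Lemma 3.** For $v\in\mathcal D$, the quantity $\mathcal N_n(v)-h^{2\alpha}\|v\|^2$ is a Riemann sum for (8) with step $\pi h$, and the cosine transform decreases rapidly. This gives the first limit.

By (7) and (14), $nI^{(1)}(g)$ and $nI^{(3)}(g)$ are the integrals of $v^2$ and $\bar v^2$ against the respective weights

$$\frac{p(0)}{p(hy)}\frac{G(hy)}{G(h)},\qquad \frac{p(0)hy}{\bar p(hy)}\frac{\gamma(hy)}{y^2}\frac{G(hy)}{G(h)}.\tag{27}$$

For finite $\gamma$ these converge locally uniformly on $(0,\infty)$ to $y^\gamma$ and $\gamma y^{\gamma-2}$. On bounded intervals they are at most $B$ and $By^{-2}$. Dominated convergence and the remark after (12) complete (a).

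In (b), the $L_2$ bound is (26) with $r=1$. Since $\sum_j[1+(\pi jh)^{2\alpha}]^{-1}\le B/h$, the Cauchy–Schwarz inequality gives $\|v_n\|_\infty^2\le B(\|v_n\|^2+\mathcal N_n(v_n))$.

For the seminorm, extend $v$ evenly, and extend $v_n|_{[0,1/h]}$ evenly with period $2/h$. Let $\nabla_s^m$ be the $m$th difference with step $s$, and put $c_*:=2\int_0^\infty|2\sin(s/2)|^{2m}s^{-1-2\alpha}ds$. Parseval's identity gives

$$\int_0^\infty\!\int_{-1/h}^{1/h}|\nabla_s^mv_n|^2dy\frac{ds}{s^{1+2\alpha}}\le c_*\mathcal N_n(v_n),\qquad \int_0^\infty\!\int_{\mathbb R}|\nabla_s^mv|^2dy\frac{ds}{s^{1+2\alpha}}=c_*|v|_\alpha^2.$$

Weak lower semicontinuity of the inner integral and Fatou's lemma prove the claimed bound. In particular, $v\in H^\alpha(\mathbb R)$.

Weak convergence implies $\bar v_n\to\bar v$ pointwise. If $q=1$, then $\bar v_n(1/h)=0$, (27) and (15) give

$$\bar v_n(y)^2\le B\int_y^{1/h}\frac{G(h)}{G(hs)}ds\le By^{1-\gamma'},\qquad 1\le y\le1/h.\tag{28}$$

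Suppose $\gamma=\infty$. Then $\bar v=0$ on $(1,\infty)$. For $q=1$ this follows from (28) by dominated convergence. For $q=3$ it follows because the second weight in (27) tends to infinity there. Thus $v$ is supported in $[-1,1]$ and has zero integral. Contracting its support slightly and then mollifying gives $\|v\|^2\le K_\infty|v|_\alpha^2$.

Suppose $\gamma<\infty$. The bound on $J_e(v)$ follows from (12), (27) and lower semicontinuity on compact subintervals of $(0,\infty)$. Also $J_c(v)<\infty$ in all three experiments: for $e=u$, (28) gives $\bar v(\infty)=0$, and (23) applies.

It remains to approximate $v$. Convolution with an even compactly supported mollifier converges in $H^\alpha$, hence uniformly, and it commutes with taking the odd primitive. It also converges in $L_2$ with any weight $(1+|y|)^s$ for which the function has finite norm. Together with $|\bar w(y)|\le y\|w\|_\infty$ near zero, this gives convergence in $J_c$, and in $J_u$ if $e\ne c$. So we may assume that all derivatives of $v$ belong to $L_2$.

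Take an even smooth $\chi$ equal to 1 on $[-1,1]$ and supported in $[-2,2]$. Then $(\chi(y/L)\bar v)'$ belongs to $\mathcal D$, and its difference from $v$ is

$$(\chi(y/L)-1)v+L^{-1}\chi'(y/L)\bar v.$$

As $L\to\infty$, we have $L^{\gamma-2}\int_L^{2L}\bar v^2\to0$ because $J_c(v)<\infty$. Hence the difference tends to zero in $H^m$, by Leibniz's rule, and in $J_u$ if $e\ne c$. It tends to zero in $J_c$ by dominated convergence. ∎

**Proof of Theorem 1, parts (iii) and (iv).** We work in the scale (25). In both parts $s_nh^{\alpha-1/2}\to0$, since $h=n^{-1/(2\alpha+\gamma)+o(1)}$ for finite $\gamma$. So every fixed $v\in\mathcal D$ eventually satisfies the sup-norm restriction in (3).

*Lower bound in (iii).* Take a prior with weights $\lambda_i$ on $v_1,\dots,v_k\in\mathcal V$. By Lemma 3(a), there are $t_n\to1$ for which all $t_nv_i$ correspond to members of $\mathcal F_n$. Their scores $\ell$ are uniformly $O(h^{\alpha-1/2})$, and $\mathcal J_n(v_i,v_j)\to J_e(v_i,v_j)$. Expanding $\sum\ln(1+\ell)$ to second order and applying the central limit theorem shows that, under $\mathbb P_0$, the vector of likelihood ratios converges in law to that of $Y_e$.

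The Bayes risk is $t_n^2$ times the $\mathbb P_0$-expectation of the nonnegative continuous function

$$(l_1,\dots,l_k)\mapsto\min_w\sum_i\lambda_il_i\|w-v_i\|^2$$

of this vector. Its lower limit is therefore at least the Gaussian Bayes risk. Lemma 2(a) gives $\liminf R_e(n)/(Qh^{2\alpha})\ge K_e$.

*Lower bound in (iv).* Let $v\in\mathcal D$ have $|v|_\alpha<1$ and support in $[-y_0,y_0]$, where $y_0<1$. The corresponding $g$ satisfies

$$nI_a(g)\le Bn\|g\|_\infty^2\,\mathbb P_0(X\le hy_0)\le BG(hy_0)/G(h)\to0.$$

So the total variation distance between the sample laws under $v$ and $-v$ tends to zero. Their average risk is at least $(1-o(1))\|v\|^2$. Taking the supremum over $v$ gives $K_\infty$.

*Upper bounds.* Fix $\varepsilon\in(0,1)$. All risk bounds below are uniform over $\mathcal F_n$.

*Step 1: a target of finite rank.* Apply Lemma 1 with $\rho=rh$. Let $\mathcal P$ be the $L_2$-projection onto functions that are polynomials of degree below $m$ on each $[(i-1)r,ir)$, $i\le M$, and vanish beyond $Mr$. Let $\check v$ be the rescaled estimator $\sum_{i>M}\hat L_i$. If $Mr\ge3$, then (15)–(17) give

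$$\mathbb E\|\check v-(v-\mathcal Pv)\|^2\le Br^{2\alpha}+B\sum_{i>M}i^{q-1}(ir)^{-\gamma'}.$$

Choose $r$ small, and then $M$ large, so that this is at most $\varepsilon^2$. It remains to estimate $\mathcal Pv$. The projection $\mathcal P$ has rank $Mm$ and does not depend on $n$.

*Step 2: directions with large information.* For $w\in\mathbb H_n$, let $\mathcal S(w)$ be the sum of the corresponding scores $\ell$ over the sample. The likelihood ratio of one observation is exactly $1+\ell_g$, and $|\ell_g|\le1/s_n$ on $\mathcal F_n$. Hence

$$\mathbb E\mathcal S(w)=\mathcal J_n(v,w),\qquad \operatorname{Var}\mathcal S(w)=(1+O(s_n^{-1}))\mathcal J_n(w)\le2\mathcal J_n(w).\tag{29}$$

The embedding of $\mathbb H$ in $L_2$ is compact, and $I_e$ is bounded on $L_2$. So $\mathbb H_n$ has an $\mathcal N_n$-orthonormal basis $\{\chi_k\}$ that is also $\mathcal J_n$-orthogonal, with $\mu_k:=\mathcal J_n(\chi_k)\to0$.

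For $\Lambda>1$, write $v=v_-+v_0+v_+$ according to $\mu_k<1/\Lambda$, $1/\Lambda\le\mu_k<\Lambda$ and $\mu_k\ge\Lambda$. By (29),

$$\hat v_+:=\sum_{\mu_k\ge\Lambda}\mu_k^{-1}\mathcal S(\chi_k)\chi_k$$

is unbiased for $v_+$. For a unit vector $z$ in the range of $\mathcal P$,

$$\operatorname{Var}\langle\hat v_+,z\rangle\le2\sum_{\mu_k\ge\Lambda}\frac{\langle\chi_k,z\rangle^2}{\mu_k}\le2\kappa_n,\qquad \kappa_n:=\sup\{\|\mathcal Pw\|^2:\mathcal J_n(w)\le1,\ \mathcal N_n(w)\le1/\Lambda\}.$$

Indeed, the sum is the maximum of $\langle w,z\rangle^2$ over $w$ in the span of these $\chi_k$ with $\mathcal J_n(w)\le1$. Consequently $\mathbb E\|\mathcal P(\hat v_+-v_+)\|^2\le2Mm\kappa_n$.

Let $\gamma=\infty$. Since $\mathcal P$ has finite rank, Lemma 3(b) gives $\limsup\kappa_n\le K_\infty/\Lambda$. It also gives $\|\mathcal P(v-v_+)\|^2\le K_\infty+o(1)$, because $\mathcal N_n(v-v_+)\le1$ and $\mathcal J_n(v-v_+)\le\Lambda$. For large $\Lambda$, the root risk of $\check v+\mathcal P\hat v_+$ is therefore at most $K_\infty^{1/2}+2\varepsilon+o(1)$. This proves (iv).

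Now let $\gamma<\infty$ and $\vartheta:=2\alpha/(2\alpha+\gamma)$. For fixed $t>0$ and large $n$, (26) gives

$$\|w\|^2\le Bt^{-\vartheta}[\mathcal N_n(w)+t\mathcal J_n(w)],$$

with $B$ independent of $t$. Taking $t=1/\Lambda$ gives $\kappa_n\le B\Lambda^{\vartheta-1}$. Taking $t=\Lambda$ gives $\|v_-\|^2\le B\Lambda^{-\vartheta}$. Fix $\Lambda$ so that both $2Mm\kappa_n$ and $\|v_-\|^2$ are at most $\varepsilon^2$ for large $n$. Only $\mathcal Pv_0$ is left to estimate.

*Step 3: a bounded number of statistics.* Divide $[1/\Lambda,\Lambda)$ into finitely many intervals, each with ratio of endpoints at most $1+\varepsilon$. In the spectral subspace of each interval, take the $\mathcal J_n$-orthogonal complement of the kernel of $\mathcal P$. Each complement has dimension at most $Mm$. Their sum $\mathbb H_n'$ therefore has dimension bounded in $n$.

Let $\Pi$ be the $\mathcal J_n$-orthogonal projection onto $\mathbb H_n'$. Then

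$$\mathcal P\Pi v=\mathcal Pv_0,\qquad \mathcal N_n(\Pi v)\le(1+\varepsilon)\mathcal N_n(v).\tag{30}$$

The inequality holds because the spectral subspaces are orthogonal for both forms, and on each of them $\mathcal J_n/\mathcal N_n$ varies by a factor of at most $1+\varepsilon$.

Choose a $\mathcal J_n$-orthonormal basis $w_{n1},\dots,w_{nd}$ of $\mathbb H_n'$. Let $\Gamma_n$ be the matrix of $\mathcal N_n$ in this basis. Its eigenvalues lie in $[1/\Lambda,\Lambda]$. We have $\Pi v=\sum a_iw_{ni}$, where $a_i=\mathbb E\mathcal S(w_{ni})$, and (30) gives $a^\top\Gamma_na\le1+\varepsilon$.

*Step 4: passage to the limit.* Start from a subsequence along which $R_e(n)/(Qh^{2\alpha})$ tends to its upper limit. By Lemma 3(b), we may assume that $d$ is constant, $\Gamma_n\to\Gamma$, and $w_{ni}\to w_i$ weakly. If $d=0$, nothing is left to estimate. Otherwise, for large $n$ the vector $a$ lies in the compact set $\mathcal A:=\{a:a^\top\Gamma a\le1+2\varepsilon\}$.

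For $w_a:=\sum a_iw_i$, Lemma 3(b) gives $|w_a|_\alpha^2\le a^\top\Gamma a$ and $J_e(w_a)\le|a|^2$ for all $a\in\mathbb R^d$. Since $\Gamma$ is positive definite, the same lemma provides $z_i\in\mathcal D$ such that $z_a:=\sum a_iz_i$ satisfies

$$|z_a|_\alpha^2\le(1+\varepsilon)a^\top\Gamma a,\qquad J_e(z_a)\le(1+\varepsilon)|a|^2,\qquad \sup_{a\in\mathcal A}\|z_a-w_a\|\le\varepsilon.$$

Thus $z_a/(1+2\varepsilon)\in\mathcal V$ for $a\in\mathcal A$. By Lemma 2(b), the observation $Y_e$ with this signal can be generated from a normal vector $Y$ with mean $a$ and identity covariance. Apply a nearly minimax estimator, multiply by $1+2\varepsilon$, apply $\mathcal P$, and average over the randomization. This gives a rule $\Psi$ with

$$\sup_{a\in\mathcal A}\mathbb E\|\Psi(Y)-\mathcal Pz_a\|^2<(1+2\varepsilon)^2(K_e+\varepsilon).\tag{31}$$

We may take $\Psi$ bounded, by projecting it onto a ball. We may then take it continuous, by $L_1$ approximation, because the normal densities with $a\in\mathcal A$ have a common integrable majorant.

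Put $Y_n:=(\mathcal S(w_{ni}))_{i\le d}$. By Lemma 3(b), its summands are uniformly $O(h^{\alpha-1/2})$. By (29), its mean is $a$ and its covariance tends to the identity. So $Y_n-a$ is asymptotically standard normal along every sequence of densities from $\mathcal F_n$. Since $\mathcal A$ is compact and $\Psi$ is bounded and continuous, (31) holds with $Y_n$ in place of $Y$, up to a uniform $o(1)$.

Finally, $\mathcal Pw_{ni}\to\mathcal Pw_i$ in norm, so $\|\mathcal Pv_0-\mathcal Pz_a\|\le\varepsilon+o(1)$. By Minkowski's inequality, the estimator $\check v+\mathcal P\hat v_++\Psi(Y_n)$ has root risk at most

$$(1+2\varepsilon)(K_e+\varepsilon)^{1/2}+4\varepsilon+o(1).$$

Letting $\varepsilon\to0$ proves (iii). ∎

**Proof of Theorem 2.** *Strict gain.* Let $e\in\{u,c\}$ and $q<\gamma<\infty$, and let $e'$ be the other subsample. Mark the estimators in (24) by the data they use. Choose $\rho$ small, and then $M$ large, so that

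$$v^\circ:=\sum_{i\le M}L_iv+\sum_{i>M}\hat L_i^{e}$$

satisfies $\mathbb E\|v^\circ-v\|^2\le K_e/2$ on $\mathcal V$. Consider the estimator

$$\tilde v:=\sum_{i\le M}\hat L_i^{e'}+\sum_{i>M}\hat L_i^{e}=v^\circ+\xi.$$

The error $\xi$ is centered and independent of $Y_e$. Its second moment is finite and does not depend on $v$.

Let $\hat v(Y_e)$ have maximal risk at most $K_e+\varepsilon$. By independence and convexity, for $0<t<1$ the aggregate $(1-t)\hat v+t\tilde v$ has risk at most

$$(1-t)(K_e+\varepsilon)+tK_e/2+t^2\mathbb E\|\xi\|^2.$$

Let $\varepsilon\to0$ and take $t$ small. This gives $K_a<K_e$.

*The lower bound in (11).* By (23), $J_a\le bJ_u$ on $\mathcal D$, where $b:=[(\gamma+1)/(\gamma-1)]^2$. Consider the experiment $Y_u$ with its noise variance divided by $b$. On any finite-dimensional subspace of $\mathcal D$ it can generate $Y_a$, by Lemma 2(b) applied to a $bJ_u$-orthonormal basis. So its Bayes risks for finitely supported priors are no larger than those of $Y_a$.

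The dilation $v\mapsto r^{\alpha-1/2}v(\cdot/r)$ preserves $\mathcal V$, multiplies $J_u$ by $r^{2\alpha+\gamma}$, and multiplies the loss by $r^{2\alpha}$. By Lemma 2(a), the supremum of these Bayes risks is therefore $b^{-2\alpha/(2\alpha+\gamma)}K_u$. This proves (11).

*Ill-posedness for $\gamma\le3$.* If $\gamma<3$, Theorem 1 gives $R_a(n)=n^{-2\alpha/(2\alpha+\max(1,\gamma))+o(1)}$. Case A of the lower bound gives $R_c(n)\ge B^{-1}n^{-2\alpha/(2\alpha+3)}$, even when $d_3(0)=\infty$. Hence $R_a/R_c\to0$.

If $\gamma=3$, then $R_a$ and $R_c$ have orders $h_n^{2\alpha}$ and $\delta_n^{2\alpha}$, where $\delta_n$ is defined with $q=3$. By (7), (14) and (21),

$$n\delta_n^{2\alpha}G(\delta_n)=\frac{d_3(\delta_n)G(\delta_n)}{\delta_n^3}\ge\frac{d_3(\delta_n)}{B\delta_n\sigma_3^2(\delta_n)}\to\infty.$$

Since $nh_n^{2\alpha}G(h_n)$ is constant, (14) forces $\delta_n/h_n\to\infty$. Again $R_a/R_c\to0$.

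The remaining entries of the table follow directly from Theorem 1. ∎

## 4. CONCLUSIONS

Under Assumptions 1 and 2 and for $\alpha>1/2$, the value of censored observations to the oracle depends on their proportion among the largest observations. Up to one half, uncensored observations dominate as in [6]. Strictly between one half and one, discarding the censored observations raises the leading term of the minimax risk. Strictly between three quarters and one, both subsamples have the optimal rate, and their aggregate is better than either.

Several questions remain open.

(1) The constants $K_e$ are characterized by (10) but are not given in closed form. Their numerical values would show how large the gain is.

(2) As in Theorem 1 of [6], our estimators use the censoring distribution and the function class. We have not constructed a data-driven estimator that attains $K_a$.

(3) Exact constants are not obtained when $d_q(0)=\infty$ and $\alpha\le1/2$, or for censored data when $\gamma=0$ and $d_3(0)=\infty$.
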